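\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}

\title{\textbf{A Short Proof of the Regret Bounds for Adaptive Clustering in Multi-Agent Stochastic Linear Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation platform can learn faster by pooling the feedback of similar users. Ghosh, Sankararaman and Ramchandran quantify this gain for their clustering algorithm SCLB. With $N$ users and $T$ rounds, they state a per-user regret bound with leading term $\widetilde{\mathcal O}(\sqrt{T/N})$ for well separated clusters, and a weaker bound for all other clusters. We give a short, self-contained analysis of both cases. One scalar exponential inequality replaces the self-normalized and matrix concentration bounds behind the original proof, and an averaging identity removes the need to analyze a misspecified bandit. The theorems are false exactly as printed, so we prove corrected versions. The separated bound holds verbatim if SCLB uses the same clustering resolution in every phase. For the original schedule it holds with an extra term independent of $T$. The inseparable bound holds whenever exploration fits within the horizon. Both need a covariance condition on the selected arms, which the original proof also uses. Counterexamples show that none of these qualifications can be dropped.
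\end{abstract}

\section{INTRODUCTION}

A platform that serves many people sees little feedback from each of them, but a great deal in total. To use the total, it must find out which users have the same preferences, and it must do so while serving them. Pooling the right users reduces noise. Pooling the wrong ones introduces bias.

\citet{gsr}, henceforth GSR, study this trade-off for $N$ users who face the same $K$ context vectors in each of $T$ rounds. A user's mean reward is linear in the context recommended to her, and users in one cluster share their unknown coefficient vector. The algorithm Successive Clustering of Linear Bandits (SCLB) works in phases of doubling length. In each phase, users first run the linear bandit algorithm OFUL alone. They are then grouped by their estimates, and each group runs one shared copy of OFUL.

The main result of GSR is the regret guarantee for SCLB: their Theorem~1 for separated clusters, with its companion Theorem~2 for inseparable ones. We prove this guarantee, with the corrections it needs, from two short lemmas. The whole proof is in Sections~\ref{sec:p1}--\ref{sec:p3}. Statements attributed to GSR refer to their arXiv text.

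\section{MAIN CONTRIBUTIONS}

We contribute \emph{(i)} a simpler argument and \emph{(ii)} an account of when the stated bounds are true.

\subsection{Technical: One Inequality and One Case}

GSR import their estimation and regret bounds for OFUL from \citet{osom}, whose proof combines the self-normalized inequality of \citet{oful} with the matrix Freedman inequality. They then treat separated and inseparable clusters in different lemmas. The second lemma appeals to the behavior of OFUL under perturbed rewards. We need none of these ingredients.

\textbf{For estimation}, we put the noise, the empirical covariance and the covariance lower bound into a single quadratic function, which Markov's and Jensen's inequalities bound on the unit ball. At the rescaled estimation error, the normal equations cancel the empirical covariance against the noise. What remains is the error bound. Neither the smallest eigenvalue nor the self-normalized noise is estimated separately.

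\textbf{For clustering}, we use that all members of a group play the same arm. Their average reward therefore follows an \emph{exact} linear model, whose parameter is the group mean, whether or not the group is a true cluster. One lemma then covers every separation.

\subsection{Theoretical: The Correct Form of the Bounds}

We cannot prove the printed statements without qualification, because they are false. We obtain their right-hand sides, including the logarithmic factors, subject to the following three points. Proposition~\ref{prop:needed} gives a counterexample for each.
\begin{enumerate}
\item[(a)] GSR assume separation at horizon $T$, but use it at the shorter horizons $2^j$, where it is a stronger condition. Under the condition they use, their Theorem~1 holds verbatim. Under the condition they state, it holds with an added term independent of $T$, or verbatim after a one-line change to SCLB.
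\item[(b)] Their Theorem~2 requires the exploration length to be at most of order $T$. This is implicit in their Lemma~2, which takes the square root of the difference.
\item[(c)] The covariance lower bound must hold for the \emph{selected} arms. GSR use it in this way, but the variance bound they print does not imply it with the same constant.
\end{enumerate}
In other respects our statements are stronger. The failure probability is $2N\delta$ in place of $cN^2\delta$, and we do not need their standing lower bound on $T$.

\section{RELATED WORK}

Online clustering of linear bandits was introduced by \citet{club}. \citet{wang} weaken its context assumptions at a cost exponential in $K$. \citet{demyst} stress that diversity of the offered arms does not give diversity of the selected ones, and they add uniform exploration. These papers bound the total regret when one user arrives per round. \citet{ma} analyze a cluster-then-pool method in a nonparametric model. We know of no analysis of SCLB other than that of its authors.

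The closest work is GSR itself. We keep their threshold argument and their summation over phases. The averaging identity appears, for the whole population, in their analysis of personalization; we apply it to each estimated group. Bounding regret by Euclidean estimation error follows \citet{kannan} and \citet{osom}.

Our estimation lemma is an instance of the PAC-Bayesian method, used for least squares by \citet{audibert} and for the lower tail of covariance matrices by \citet{oliveira}. Offsetting the noise by a negative quadratic term is the idea of \citet{offset}. Closest in technique is \citet{ziemann}, who bounds self-normalized martingales using uniform distributions on nested ellipsoids. We smooth in the same way, but also keep the covariance lower bound in the exponent. Our lower bounds use Le Cam's two-point method, moving one user between clusters as in \citet{pal}.

\section{PROBLEM SETUP}

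\textbf{Users and Arms:} In round $t$ the platform sees contexts $\beta_{1,t},\dots,\beta_{K,t}$ in the unit ball of $\mathbb R^d$. It selects one of them, $X_{i,t}$, for each user $i\in[N]$ and observes $\ip{X_{i,t}}{\theta_i}+\xi_{i,t}$. The vectors $\theta_i$ are unknown and $\|\theta_i\|\le1$.

\medskip\noindent
\textbf{Stochastic Assumptions:} Let $\E_{t-1}$ denote expectation given the first $t-1$ rounds. Given those rounds and the current contexts and selections, the noises $\xi_{i,t}$ are independent across users and $1$-sub-Gaussian, meaning $\E e^{\lambda\xi}\le e^{\lambda^2/2}$ for all real $\lambda$. Our only further assumption is that, for a known $\rho\in(0,1]$,
\begin{equation}\label{eq:div}
\E_{t-1}\big[X_{i,t}X_{i,t}^\top\big]\succeq\rho I\qquad\text{for all }i,t.
\end{equation}

GSR assume independent centered contexts with $\E_{t-1}[\beta_{k,t}\beta_{k,t}^\top]\succeq\rho_{\min}I$. They add a variance condition on $Z_k=\ip{z}{\beta_{k,t}}^2$, $\|z\|=1$, for the stated purpose of transferring this bound to the selected arms. Their proof thus works under \eqref{eq:div} with $\rho=\rho_{\min}$. The variance condition can be read in two ways, and each gives \eqref{eq:div} for every selection rule, since $\ip{z}{X_{i,t}}^2\ge\min_kZ_k$.
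\begin{itemize}
\item GSR describe their assumptions as identical to those of \citet{club}, where $Z_k$ is sub-Gaussian with variance parameter $\nu^2\le\rho_{\min}^2/(8\log4K)$. Then $\E_{t-1}\min_kZ_k\ge\rho_{\min}-\nu\sqrt{2\log K}$, so $\rho=\rho_{\min}/2$ is valid.
\item The bound they print is $4\rho_{\min}$, which is much weaker. Still, $Z_k\in[0,1]$ is at least $\rho_{\min}/2$ with probability at least $\rho_{\min}/2$. By independence, $\rho=(\rho_{\min}/2)^{K+1}$ is valid.
\end{itemize}

\noindent
\textbf{Performance Metric:} The regret of user $i$ is
\[
R_i(T)=\sum_{t=1}^T\max_{k\in[K]}\ip{\beta_{k,t}-X_{i,t}}{\theta_i}.
\]
Each summand lies in $[0,2]$. Our bounds on a summand hold whatever the current contexts are, so they also apply to its conditional expectation. Throughout, $T\ge2$, $0<\delta\le\frac12$ and $0<\alpha<\frac12$. The letter $C$ denotes universal constants.

\section{CLUSTERING FRAMEWORK}

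The vectors $\theta_1,\dots,\theta_N$ take $L$ distinct values, which define the clusters. Fix a user $i$. Let $pN$ be the size of her cluster, and let $\Delta$ be the distance from $\theta_i$ to the nearest other value, with $\Delta=\infty$ if $L=1$.

\paragraph{Base Learner:} GSR use the Euclidean-ball version of OFUL from \citet{osom} and leave its constants implicit. We fix them as follows. For confidence $\delta$ and noise level $\sigma$, put
\[
\tau=\frac{50\,d\log(1/\delta)}{\rho},\qquad r_t=\sigma\sqrt{\frac{\tau}{t}}+\frac{10}{\rho t}.
\]
After observations $(X_s,y_s)_{s\le t}$, OFUL$(\delta,\sigma)$ forms the ridge estimate
\[
\hat\theta_t=\Big(I+\sum_{s\le t}X_sX_s^\top\Big)^{-1}\sum_{s\le t}y_sX_s .
\]
It next plays an offered context $\beta$ that maximizes $\max\{\ip{\beta}{\phi}:\|\phi-\hat\theta_t\|\le r_t\}$. While $t<\tau$, any choice satisfying \eqref{eq:div} is allowed.

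\paragraph{Learning Algorithm:} The subroutine CMLB$(n,\eta,\delta,p^*)$ of GSR runs the following stages and stops after $n$ rounds in total. We call $\eta$ its resolution.
\begin{enumerate}
\item \emph{Individual learning.} Each user runs her own OFUL$(\delta,1)$ for $n_0=\lceil5\tau/\eta^2\rceil$ rounds.\footnote{For $\eta=(Nn)^{-\alpha}$ this is the length $C^{(2)}d(Nn)^{2\alpha}\log(1/\delta)/\rho$ used in the proofs of GSR, with $C^{(2)}=250$. Their pseudocode omits the factor $1/\rho$.}
\item \emph{Clustering.} Join two users if their estimates are within $3\eta$. Each connected component with at least $p^*N$ users is a group. The remaining users form one more group.
\item \emph{Collaborative learning.} Each group $Q$ starts a fresh OFUL$(\delta,|Q|^{-1/2})$. All members play its arm, and it is fed their average reward.
\end{enumerate}
In phase $j=1,2,\dots$, SCLB runs CMLB$(2^j,\eta_j,\delta/2^j,j^{-2})$. It stops at round $T$, so $j\le J:=\lceil\log_2T\rceil$. We analyze two schedules together:
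\[
\eta_j=(N2^j)^{-\alpha}\quad\text{(the \emph{original} schedule of GSR)},\qquad
\eta_j=(NT)^{-\alpha}\quad\text{(the \emph{fixed} schedule)}.
\]
The second needs no new information, since $T$ is already an input of SCLB. Neither uses $L$, $p$ or $\Delta$.

\subsection{Regret guarantee of SCLB}

\begin{definition}[GSR]
The cluster of user $i$ is $\alpha$-separable if $\Delta\ge5(NT)^{-\alpha}$, and $\alpha$-inseparable if not.
\end{definition}

\begin{lemma}\label{lem:oful}
Let $0<\sigma\le1$ and $m\le1/\delta$. Run OFUL$(\delta,\sigma)$ for $m$ rounds on rewards $y_t=\ip{X_t}{\theta}+\sigma\zeta_t$. Suppose that $\|\theta\|\le1$, that the $X_t$ satisfy \eqref{eq:div}, and that $\zeta_t$ is $1$-sub-Gaussian given $X_t$ and the past. With probability at least $1-\delta$, we have $\|\hat\theta_t-\theta\|\le r_t$ for all $\tau\le t\le m$, and the regret is at most
\[
3\min\{\tau,m\}+4\sigma\sqrt{\tau m}\ \le\ 7\sqrt{\tau m}.
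\]
\end{lemma}

\begin{lemma}\label{lem:cmlb}
Let $n\le1/\delta$, $0<\eta\le1$ and $p^*\le p$. With probability at least $1-(N+1)\delta$, the regret of user $i$ under CMLB$(n,\eta,\delta,p^*)$ is at most
\[
\min\Big\{14\sqrt{\tau n},\ \frac{21\tau}{\eta}+4\sqrt{\frac{\tau n}{pN}}\Big\}+10Ln\eta\,\ind\{\Delta<5\eta\}.
\]
\end{lemma}

The last term is the price of merging distinct clusters. Its total over the relevant phases is
\[
M=10L\sum_{1/\sqrt p\,\le\, j\,\le\, J}2^j\eta_j\,\ind\{\Delta<5\eta_j\}.
\]

\begin{theorem}\label{thm:sep}
Under either schedule and for every $\Delta$, with probability at least $1-2N\delta$, SCLB satisfies $R_i(T)\le B+M$, where
\begin{equation}\label{eq:B}
B=4\cdot2^{1/\sqrt p}+C\Big[\frac d\rho(NT)^\alpha+\sqrt{\frac{dT}{\rho N}}\Big]\log^2(T)\log(1/\delta).
\end{equation}
\begin{enumerate}
\item[(i)] Under the fixed schedule, $M=0$ for every $\alpha$-separable cluster.
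\item[(ii)] Under the original schedule, $M=0$ if $\Delta\ge5(N2^j)^{-\alpha}$ for all $j\ge1/\sqrt p$. In all cases
\[
M\le\frac{35L}{N}\Big(\frac5\Delta\Big)^{1/\alpha-1}.
\]
\end{enumerate}
If also $(NT)^{2\alpha}\le\rho T/(dpN)$, then $B$ may be replaced by $\widetilde{\mathcal O}\big(2^{1/\sqrt p}+\sqrt{dT/(\rho N)}\big)\log(1/\delta)$.
\end{theorem}

\begin{remark}
The quantity $B$ is the bound in Theorem~1 of GSR, and the last sentence is its second claim. The bound on $M$ in (ii) does not involve $T$. Hence, on each fixed instance, the original SCLB obeys their bound for all large $T$.
\end{remark}

\begin{remark}
The phases are not needed to attain $B$. For an $\alpha$-separable cluster, apply Lemma~\ref{lem:cmlb} to the single call CMLB$(T,(NT)^{-\alpha},\delta/T,0)$. This gives $R_i(T)\le B$ if $1/\sqrt p\le\log_2T$. Otherwise $R_i(T)\le2T\le B$ trivially.
\end{remark}

The same computation handles inseparable clusters.

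\begin{theorem}\label{thm:insep}
Suppose that
\begin{equation}\label{eq:fit}
\frac d\rho(NT)^{2\alpha}\log(1/\delta)\le T.
\end{equation}
Under either schedule and for every $\Delta$, with probability at least $1-2N\delta$,
\[
R_i(T)\le4\cdot2^{1/\sqrt p}+CL\,\frac{T^{1-\alpha}}{N^\alpha}\log T.
\]
Without \eqref{eq:fit}, we have $R_i(T)\le B+70LT^{1-\alpha}N^{-\alpha}$ with the same probability.
\end{theorem}

\begin{remark}
Theorem~2 of GSR is the displayed bound plus a term $C\sqrt{dT/(\rho N)}\log^2(T)\log(1/\delta)$. Taking $\alpha=\frac12-\varepsilon$ gives their rate $T^{1/2+\varepsilon}/N^{1/2-\varepsilon}$. Relaxing \eqref{eq:fit}, or the last condition of Theorem~\ref{thm:sep}, by a constant factor changes only the constants.
\end{remark}

The next result justifies our qualifications. It is not used in proving the theorems. Here \emph{attaining} a bound means satisfying it with probability at least $1-cN^2\delta$ and with universal constants, as GSR claim.

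\begin{proposition}\label{prop:needed}
Under the assumptions printed by GSR, with $\rho_{\min}$ in place of $\rho$ in the bounds:
\begin{enumerate}
\item[(a)] SCLB with the original schedule does not attain $B$ for all $\alpha$-separable clusters, even when \eqref{eq:div} holds with $\rho=\rho_{\min}=1$.
\item[(b)] Without \eqref{eq:fit}, no algorithm attains the bound of their Theorem~2 for all $\alpha$-inseparable clusters, even when \eqref{eq:div} holds with $\rho=\rho_{\min}=1$.
\item[(c)] Without \eqref{eq:div}, no algorithm attains $B$ for all $\alpha$-separable clusters.
\end{enumerate}
\end{proposition}

\section{PERSONALIZATION}

GSR also consider users without cluster structure, with contexts uniform on $[-d^{-1/2},d^{-1/2}]^d$. Let $\epsilon_i$ be the distance from $\theta_i$ to the population mean. Their Theorem~3 asserts, for $d\ge C\log(K^2T)$ and large $T$, that
\[
R_i(T)\le\widetilde{\mathcal O}\Big(\epsilon_i\sqrt{dT}+\frac{d\,T^{1/4}}{\sqrt{\rho_{\min}N}}\Big)\log^2(1/\delta)
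\]
with probability at least $1-c\delta-1/\mathrm{poly}(T)$. The clustering results do not depend on this claim, and it cannot be proved.

\begin{proposition}\label{prop:pers}
No algorithm satisfies this bound for all preference vectors in the unit ball, even when $N=1$ and $K=2$.
\end{proposition}

\section{CONCLUSION}

The corrected guarantees for SCLB follow from one exponential inequality and from the linearity of averaged rewards. Separation enters only through the distance between a user and the mean of her group. It remains to determine the best per-user regret when the offered arms are diverse but the selected arms need not be. Proposition~\ref{prop:needed}(c) shows that the answer differs from \eqref{eq:B}.

\begin{thebibliography}{13}

\bibitem[Abbasi-Yadkori et~al.(2011)]{oful}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

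\bibitem[Audibert and Catoni(2009)]{audibert}
J.-Y. Audibert and O.~Catoni.
Risk bounds in linear regression through PAC-Bayesian truncation. arXiv:0902.1733, 2009.

\bibitem[Chatterji et~al.(2020)]{osom}
N.~Chatterji, V.~Muthukumar, and P.~Bartlett.
OSOM: A simultaneously optimal algorithm for multi-armed and linear contextual bandits. In \emph{AISTATS}, 2020.

\bibitem[Gentile et~al.(2014)]{club}
C.~Gentile, S.~Li, and G.~Zappella.
Online clustering of bandits. In \emph{ICML}, 2014.

\bibitem[Ghosh et~al.(2021)]{gsr}
A.~Ghosh, A.~Sankararaman, and K.~Ramchandran.
Adaptive clustering and personalization in multi-agent stochastic linear bandits. arXiv:2106.08902, 2021.
Conference version: Multi-agent heterogeneous stochastic linear bandits, \emph{ECML PKDD}, 2022.

\bibitem[Kannan et~al.(2018)]{kannan}
S.~Kannan, J.~Morgenstern, A.~Roth, B.~Waggoner, and Z.~S. Wu.
A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. arXiv:1801.03423, 2018.

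\bibitem[Li et~al.(2025)]{demyst}
Z.~Li, M.~Liu, X.~Dai, and J.~C.~S. Lui.
Demystifying online clustering of bandits: Enhanced exploration under stochastic and smoothed adversarial contexts. In \emph{ICLR}, 2025.

\bibitem[Liang et~al.(2015)]{offset}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
Learning with square loss: Localization through offset Rademacher complexity. arXiv:1502.06134, 2015.

\bibitem[Ma et~al.(2026)]{ma}
Y.~Ma, F.~Jiang, Z.~Zhao, and Y.~Yu.
Black-box test-time personalization: Optimality and collaboration. arXiv:2611.40278, 2026.

\bibitem[Oliveira(2013)]{oliveira}
R.~I. Oliveira.
The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

\bibitem[Pal et~al.(2023)]{pal}
S.~Pal, A.~S. Suggala, K.~Shanmugam, and P.~Jain.
Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040, 2023.

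\bibitem[Wang et~al.(2023)]{wang}
Z.~Wang, J.~Xie, X.~Liu, S.~Li, and J.~C.~S. Lui.
Online clustering of bandits with misspecified user models. arXiv:2310.02717, 2023.

\bibitem[Ziemann(2024)]{ziemann}
I.~Ziemann.
A vector Bernstein inequality for self-normalized martingales. arXiv:2412.20949, 2024.

\end{thebibliography}

\newpage
\begin{center}
\textbf{\Large Supplementary Material}
\end{center}

\section{Proof of Lemma~\ref{lem:oful}}\label{sec:p1}

Fix $t$ with $\tau\le t\le m$. Put $G=\sum_{s\le t}X_sX_s^\top$ and $S=\sum_{s\le t}\zeta_sX_s$, and define
\[
H(u)=\ip uS-u^\top Gu+\frac{\rho t}{5}\|u\|^2 .
\]

\paragraph{The inequality:} Let $\|u\|\le2$ and $z_s=\ip{u}{X_s}$. By convexity, $e^{-x/2}\le1-x/5$ on $[0,4]$. Sub-Gaussianity and \eqref{eq:div} therefore give
\[
\E_{s-1}e^{z_s\zeta_s-z_s^2}\le\E_{s-1}e^{-z_s^2/2}\le1-\rho\|u\|^2/5\le e^{-\rho\|u\|^2/5}.
\]
Iterating over $s$ yields $\E e^{H(u)}\le1$. Let $A$ be the average of $e^H$ over the ball $\{\|u\|\le2\}$. Then $\E A\le1$, so $A\le\delta^{-2}$ except with probability $\delta^2$. Since $m\le1/\delta$, this holds for all $t$ at once except with probability $\delta$. We work on that event.

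Let $\|v\|\le1$. The ball of radius $t^{-1/2}$ about $v$ lies inside $\{\|u\|\le2\}$ and fills a fraction $(2\sqrt t)^{-d}$ of it. The average of $H$ over this small ball is at least $H(v)-1$, because terms linear in $u-v$ average to zero and $G\preceq tI$. By Jensen's inequality, $e^{H(v)-1}\le(2\sqrt t)^dA$. Using $t\le1/\delta$ and $\delta\le\frac12$, we obtain
\begin{equation}\label{eq:H}
H(v)\le1+d\log(2\sqrt t)+2\log\frac1\delta\le5d\log\frac1\delta=\frac{\rho\tau}{10}\qquad\text{for all }\|v\|\le1.
\end{equation}

\paragraph{Estimation:} The error $w=\hat\theta_t-\theta$ satisfies $(I+G)w=\sigma S-\theta$. Hence
\[
w^\top Gw\le\sigma|\ip wS|+\|w\|.
\]
Put $a=(\sigma^2+\|w\|^2)^{1/2}$. Apply \eqref{eq:H} to $v=\pm w/a$ and multiply by $a^2$:
\[
a|\ip wS|-w^\top Gw+\frac{\rho t}{5}\|w\|^2\le\frac{\rho\tau}{10}\big(\sigma^2+\|w\|^2\big).
\]
Add the last two displays. The matrix $G$ cancels, and $S$ drops out because $a\ge\sigma$. Since $\tau\le t$, we are left with
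\[
\|w\|^2\le\frac{\sigma^2\tau}{t}+\frac{10}{\rho t}\|w\|,
\]
which implies $\|w\|\le r_t$.

\paragraph{Regret:} If $m\le\tau$, the trivial bound $2m$ suffices. Otherwise, the first $\lceil\tau\rceil$ rounds cost at most $2\tau+2$. In round $t+1$ with $t\ge\tau$, the confidence ball contains $\theta$. The maximizing pair $(X_{t+1},\phi)$ thus satisfies
\[
\max_k\ip{\beta_{k,t+1}}{\theta}\le\ip{X_{t+1}}{\phi}\le\ip{X_{t+1}}{\theta}+2r_t .
\]
The total is at most $2\tau+2+(20/\rho)\log m+4\sigma\sqrt{\tau m}$. This is at most $3\tau+4\sigma\sqrt{\tau m}$, because $(20/\rho)\log m\le0.4\tau$ and $\tau>34$. \qed

\section{Proof of Lemma~\ref{lem:cmlb}}\label{sec:p2}

\paragraph{Individual learning:} Apply Lemma~\ref{lem:oful} to all $N$ users, with total failure probability $N\delta$. Since $n_0\le6\tau/\eta^2$, this stage costs user $i$ at most $\min\{7\sqrt{\tau n},\,18\tau/\eta\}$. If $n\le n_0$ we are done. Otherwise $n_0\ge\tau$ rounds are played, and every estimate has error at most $r_{n_0}\le2\sqrt{\tau/n_0}<\eta$.

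\paragraph{Clustering:} It follows that users of one cluster are adjacent, and that adjacent users have true vectors less than $5\eta$ apart. The component $Q$ of user $i$ therefore contains her cluster. So $|Q|\ge pN\ge p^*N$, and $Q$ is her group. If $\Delta\ge5\eta$, no edge leaves her cluster. In any case, each cluster in $Q$ is reached from hers in at most $L-1$ steps between adjacent clusters. The mean $\bar\theta=|Q|^{-1}\sum_{l\in Q}\theta_l$ thus satisfies
\[
\|\theta_i-\bar\theta\|\le5L\eta\,\ind\{\Delta<5\eta\}.
\]

\paragraph{Collaborative learning:} Condition on the first stage, which fixes $Q$. When the group plays $X_t$, its average reward is
\[
\ip{X_t}{\bar\theta}+|Q|^{-1/2}\zeta_t,\qquad\text{where }\zeta_t=|Q|^{-1/2}\sum_{l\in Q}\xi_{l,t}\text{ is $1$-sub-Gaussian}.
\]
By Lemma~\ref{lem:oful}, except with probability $\delta$, the regret measured with $\bar\theta$ is at most
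\[
\min\big\{7\sqrt{\tau n},\ 3\tau+4\sqrt{\tau n/(pN)}\big\}.
\]
Measuring it with $\theta_i$ adds at most $2\|\theta_i-\bar\theta\|$ per round. Adding the cost of the first stage and using $\eta\le1$ proves the lemma. \qed

\section{Analysis of SCLB}\label{sec:p3}

The phases $j<1/\sqrt p$ contain fewer than $2\cdot2^{1/\sqrt p}$ rounds, each costing at most $2$. Every other phase has $p^*=j^{-2}\le p$ and length at most $2^j\le2^j/\delta$, so Lemma~\ref{lem:cmlb} applies to it, conditionally on the earlier phases. The failure probabilities sum to at most $(N+1)\delta\le2N\delta$. In these phases $1/\sqrt p\le J$ and $1/\eta_j\le2(NT)^\alpha$, and the value of $\tau$ is at most
\[
\bar\tau:=\frac{50d}{\rho}\log\frac{2T}{\delta}\le C\,\frac d\rho\log(T)\log(1/\delta).
\]
Since $\sum_{j\le J}2^{j/2}\le C\sqrt T$, summing Lemma~\ref{lem:cmlb} gives
\begin{equation}\label{eq:master}
R_i(T)\le4\cdot2^{1/\sqrt p}+C\min\Big\{\sqrt{\bar\tau T},\ J\bar\tau(NT)^\alpha+J\sqrt{\bar\tau T/N}\Big\}+M.
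\end{equation}
Under either schedule, $2^j\eta_j$ grows by a factor of at least $\sqrt2$ per phase. So either $M=0$, or $M\le35L\,2^j\eta_j$ for the last index $j$ contributing to $M$.

\paragraph{Proof of Theorem~\ref{thm:sep}:} The second entry of the minimum in \eqref{eq:master} gives $R_i(T)\le B+M$. In both cases where $M=0$ is claimed, every indicator vanishes. Under the original schedule, $\Delta<5\eta_j$ means $N2^j<(5/\Delta)^{1/\alpha}$. For such $j$,
\[
2^j\eta_j=\frac{(N2^j)^{1-\alpha}}{N}\le\frac1N\Big(\frac5\Delta\Big)^{1/\alpha-1},
\]
which proves (ii). The last condition of the theorem gives $(d/\rho)(NT)^\alpha\le\sqrt{dT/(\rho pN)}$. This proves the last claim if $1/\sqrt p\le J$. Otherwise $R_i(T)\le2T\le2\cdot2^{1/\sqrt p}$. \qed

\paragraph{Proof of Theorem~\ref{thm:insep}:} We always have $M\le35L\,2^J\eta_J\le70LT^{1-\alpha}N^{-\alpha}$, which gives the second claim. Under \eqref{eq:fit}, $\sqrt{\bar\tau T}\le CT^{1-\alpha}N^{-\alpha}\sqrt{\log T}$. The first entry of the minimum in \eqref{eq:master} then gives the first claim. \qed

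\section{Proofs of Propositions~\ref{prop:needed} and~\ref{prop:pers}}

An algorithm that attains a bound $U$ has $\E R_i(T)\le U+2cTN^2\delta$, so we bound expected regret from below. In the examples for Proposition~\ref{prop:needed}, the values of $d$, $\rho_{\min}$ and $\alpha$ are fixed and $\delta\le1/T$. The standing lower bound on $T$ in GSR then asks only that $NT$ exceed a constant, so it is satisfied. By \emph{sign contexts} we mean $d=1$, $K=2$ and independent uniform $\pm1$ contexts. They satisfy both readings of the variance condition, and \eqref{eq:div} with $\rho=\rho_{\min}=1$.

\paragraph{Proof of Proposition~\ref{prop:needed}(a):} Take sign contexts, zero noise, $N=2$, $\alpha=\frac14$ and $\delta=1/T$, with $T$ a large power of $2$. Let $\theta_1=-\theta_2=h:=\frac52(2T)^{-1/4}$. Both clusters are $\alpha$-separable, and $B=\mathcal O(\sqrt T\log^3T)$.

In the phase of length $T/16$, individual learning lasts $\mathcal O(\sqrt T\log T)$ rounds and produces the estimates $\pm hn_0/(n_0+1)$. The threshold is $6(2T)^{-1/4}>2h$, so the users are merged. They then play a common arm for at least $T/32$ rounds. In each such round their regrets sum to $h|\beta_{1,t}-\beta_{2,t}|$, which has mean $h$. One user therefore has expected regret at least $hT/64=\Omega(T^{3/4})$. This exceeds $B$, and matches the order of our bound on $M$. \qed

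\medskip
The other examples use a standard two-point bound.

\begin{lemma}\label{lem:two}
Let the context tuples be i.i.d.\ over rounds and the noise standard Gaussian. Consider two instances that differ only in that $\theta_1=\theta^+$ or $\theta_1=\theta^-$. Let $g_k^\pm$ be the one-round regret of arm $k$ under $\theta^\pm$, and let $g=\E\min_k(g_k^++g_k^-)$. If an algorithm satisfies
\[
D:=\sum_{t\le T}\E_+\ip{X_{1,t}}{\theta^+-\theta^-}^2\le1,
\]
then $\max_\pm\E_\pm R_1(T)\ge gT/4$.
\end{lemma}

\begin{proof}
By the chain rule, the relative entropy between the two laws of the observed history is $D/2$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Let $f^\pm\ge0$ be the expected regret of user $1$ in round $t$ under $\theta^\pm$, as a function of the earlier history. Given that history, the contexts and the selected arm have the same law in both instances, so $f^++f^-\ge g$. Hence
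\[
\E_+f^++\E_-f^-\ge g\int\min(dP_+,dP_-)\ge g/2 .
\]
Sum over $t$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:needed}(b):} Take sign contexts, $\alpha=\frac14$ and $\theta^\pm=\pm h$ with $h=1/(2\sqrt T)$. Split the other $N-1$ users equally among the four values $\pm h$ and $\pm(h+(NT)^{-\alpha})$. In both instances the cluster of user $1$ is $\alpha$-inseparable, with $L=4$ and $p\ge\frac14$. Here $D=1$ and $g=h$, so one instance has expected regret at least $\sqrt T/8$.

Now fix $T>2^{14}$, put $\delta=N^{-3}$ and let $N\to\infty$. The claimed bound tends to $16<\sqrt T/8$, and $TN^2\delta\to0$. \qed

\paragraph{Proof of Proposition~\ref{prop:needed}(c):} Let $d=3$, with independent contexts uniform on $\{\pm e_1,\pm e_2,\pm e_3\}$. Then $\rho_{\min}=\frac13$, and $Z_k\in[0,1]$ is sub-Gaussian with variance parameter $\frac14\le4\rho_{\min}$. Take $K=N=T$ large and odd, $\alpha=\frac18$, $\delta=T^{-3}$, and
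\[
\theta^\pm=\big(\tfrac12\pm h,\ \tfrac12\mp h,\ \pm b\big),\qquad h=\frac1{4\sqrt T},\qquad b=\tfrac52T^{-1/4}.
\]
Split the other users equally between $\theta^+$ and $\theta^-$. In both instances the cluster of user $1$ is $\alpha$-separable with $p\ge\frac12$. Attaining $B$ would thus give $\E_\pm R_1(T)=\mathcal O(T^{1/4}\log^3T)$.

A round offers all six vectors except with probability at most $6(5/6)^T$. In such a round, playing $\pm e_3$ costs at least $\frac14$. User $1$ would therefore play $\pm e_3$ only $\mathcal O(T^{1/4}\log^3T)$ times in expectation, and
\[
D\le4h^2T+4b^2\,\mathcal O(T^{1/4}\log^3T)=\tfrac14+o(1).
\]
In such a round we also have $g_k^++g_k^-\ge2h$ for every $k$, so $g\ge h$. Lemma~\ref{lem:two} gives expected regret at least $\sqrt T/16$ in one instance, a contradiction. \qed

\paragraph{Proof of Proposition~\ref{prop:pers}:} With $N=1$ we have $\epsilon_1=0$. Take $d=\lceil C\log(4T)\rceil$ and $\delta=1/T$. Since $\rho_{\min}=1/(3d)$, the claimed bound is $\widetilde{\mathcal O}(T^{1/4})$. The lower bound on $T$ required by GSR is polylogarithmic in $T$, so it holds for large $T$.

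Let $\theta^\pm=\pm he_1$ with $h=1/(2\sqrt T)$. Then $D\le1$ and $g=2h/(3\sqrt d)$, so one instance has expected regret at least $\sqrt{T/d}/12$. The regret never exceeds $\sqrt{T/d}$. It is therefore at least $\sqrt{T/d}/24$ with probability at least $1/24$, which contradicts the claim for large $T$. \qed

\end{document}
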